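# The price of the last frequencies in speckle super-resolution microscopy: an optimal third-order contrast at low signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

**Résumé** – Dans un modèle périodique à pupille circulaire, nous étudions l'estimation d'une fréquence de l'objet égale à $2-\delta$ fois la coupure, sous éclairements de speckle inconnus. Pour un objet uniforme, tout estimateur régulier d'ordre deux a une variance asymptotique d'ordre au moins $\delta^{-21/2}$. Un contraste d'ordre trois atteint $\delta^{-15/2}$ pour tout objet à valeurs dans $]1/2,2[$. Cet exposant est optimal lorsque le bruit est logistique et assez fort.

**Abstract** – Unknown speckle illuminations double the resolution of a fluorescence microscope in the limit of infinitely many images. We study the cost of approaching this limit, in a periodic model with a circular pupil and additive white noise. Consider a frequency equal to $2-\delta$ times the wide-field cutoff. At a uniform object, every smooth consistent estimator built on the empirical mean and covariance has asymptotic variance of order at least $\delta^{-21/2}$, and at least $\delta^{-12}$ if it uses patches of fixed size. Both orders are attained. A contrast that includes the third cumulant achieves $\delta^{-15/2}$ at every object with values in $(1/2,2)$. No estimator improves on this exponent when the noise is logistic with standard deviation $\sigma$ above an absolute constant. The same holds for Gaussian noise of that level when $\delta\ge e^{-c\sigma^2}$. All constants are independent of the field of view.

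## 1 Introduction

In blind structured illumination microscopy [2], a fluorescence density $\rho$ is lit by $M$ unknown speckle patterns $I_m$. The camera records

$$y_m=H(\rho I_m)+\varepsilon_m,\qquad m=1,\dots,M, \tag{1}$$

where $H$ is a convolution with cutoff frequency $\nu$ and $\varepsilon_m$ is noise. With one objective for illumination and collection, the data depend on the frequencies of $\rho$ up to $2\nu$.

Idier *et al.* [3] proved that the covariance of the images determines all these frequencies. Liu *et al.* [1] established the consistency of the associated minimum contrast estimator, and proposed a cheaper version that keeps only the covariances inside small patches. Labouesse *et al.* [4] later proved that the variance image alone determines the same frequencies. Identifiability therefore does not distinguish between these methods. Nor does it give any reason to use higher moments [3, Remark 1].

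We show that their precision differs by unbounded factors. For images of $N$ pixels and a frequency of modulus $(2-\delta)\nu$, the asymptotic variance is governed by $\delta^{-\alpha}/(MN)$, with the following exponents.

| Method | $\alpha$ | Scope |
|---|---|---|
| Patches of fixed size | $12$ | sharp, at the uniform object |
| Full covariance | $21/2$ | sharp, at the uniform object |
| Second and third cumulants | at most $15/2$ | all objects with values in $(1/2,2)$ |
| Any blind estimator | at least $15/2$ | same objects, under the noise conditions of Theorem 3 |
| Least squares with known speckles | $6$ | all objects |

The mechanism is as follows. A frequency close to $2\nu$ reaches the camera only when carried by speckle frequencies $u$ close to $\nu$. Such a carrier has variance of order $h(u)$, where $h$ is the optical transfer function. At a uniform object, linear prediction from the image explains a variance of order $h(u)^3$. Products of lower frequencies explain $h(u)^2$, because speckle intensity is not Gaussian. The main step of our lower bound shows that, under strong logistic noise, no function of the image explains more.

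Higher cumulants have a long history in imaging, with blinking emitters [5], with speckle illumination [6] and in astronomical speckle masking [7]. For blinking emitters, their Fisher information is studied in [8]. Here they add no new frequency, and serve only to reduce the variance. We know of no earlier determination of the blind exponents above.

## 2 Third-order marginal estimation principle

The pixels $x$ form a periodic $\sqrt N\times\sqrt N$ grid, with characters $\chi_u(x)=e^{2\pi i u\cdot x/\sqrt N}$. We write

$$\tilde f(u)=N^{-1/2}\sum_x f(x)\overline{\chi_u(x)},\qquad f[u]=N^{-1/2}\tilde f(u).$$

The pupil is $P=\{k\in\mathbb Z^2:|k|\le r\}$, with $n=|P|$ and $\nu=2r$. The radius $r$ is proportional to the width of the field of view. Throughout, $r$ exceeds an absolute constant and $8r<\sqrt N\le16r$. Hence no aliasing occurs up to $2\nu$, and $\omega=N/n$ lies between two absolute constants.

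The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. The constants $c_\varepsilon,C_\varepsilon$ may depend on the noise law. The norm $\|\cdot\|$ is the Euclidean norm of the entries of a vector, matrix or tensor.

**Speckle.** Define unit vectors $e_x\in\mathbb C^P$ by $e_x(k)=n^{-1/2}\overline{\chi_k(x)}$. They satisfy

$$\sum_x e_xe_x^*=\omega\,\mathrm{Id}. \tag{2}$$

The patterns are independent copies of the fully developed speckle $I(x)=|e_x^*g|^2$, where $g$ is a standard circular Gaussian vector. Thus

$$\tilde I(u)=g^*A_ug,\qquad (A_u)_{kl}=\frac{\sqrt N}{n}\mathbf 1_{l=k+u}. \tag{3}$$

The matrix $H(x,x')=|e_x^*e_{x'}|^2/\omega$ is symmetric, has nonnegative entries and has unit row sums. Its eigenvalue at $\chi_u$ is $h(u)=|P\cap(P+u)|/n$. The speckle has mean $1$ and covariance $\omega H$, as in [1] up to normalization.

**Noise and object.** The noise entries are independent of each other and of the speckle. They share a symmetric density with known variance $\sigma^2$ and finite sixth moment. Objects belong to $\mathcal O=[1/2,2]^N$. We put $R=\operatorname{diag}(\rho)$ and $K=HR$, so that $\|K\|_{\rm op}\le2$. We estimate the cosine coefficient $\theta_q(\rho)=\operatorname{Re}\rho[q]$. Sine coefficients are treated identically.

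**Estimator.** Let $\mathcal B$ be the third cumulant tensor of $I$. The second and third cumulants of an image are

$$\Gamma(\rho)=\omega KHK^T+\sigma^2\mathrm{Id},\qquad B(\rho)=K^{\otimes3}\mathcal B .$$

Let $\hat\mu,\hat\Gamma,\hat B$ be the empirical mean and the empirical central moments of orders two and three. We define

$$\hat\rho\in\arg\min_{\rho\in\mathcal O}\ \|\hat\Gamma-\Gamma(\rho)\|^2+\|\hat B-B(\rho)\|^2. \tag{4}$$

All our bounds involve the weights $w_{ab}(q)=\sum_u h(u)^ah(u-q)^b$, which are symmetric in $a,b\ge1$. In the Fourier basis,

$$\|H^{a/2}\operatorname{diag}(f)H^{b/2}\|^2=\sum_q w_{ab}(q)\,|f[q]|^2. \tag{5}$$

**Definition 1.** *A frequency $q\in\mathbb Z^2$ has margin $\delta$ if $|q|=(2-\delta)\nu$ and $C_0/r\le\delta<1$, where $C_0$ is a sufficiently large absolute constant.*

**Lemma 1.** *If $q$ has margin $\delta$ and $1\le a,b\le4$, then $w_{ab}(q)\asymp N\delta^{3(a+b+1)/2}$. Moreover, $\#\{u:0<h(u)\le\tau\}\le CN(\tau^{2/3}+1/r)$.*

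*Proof.* Two discs of radius $r'$ with centres $2r'-d$ apart meet in a lens. This lens contains, and is contained in, rectangles with sides of order $d$ and $\sqrt{r'd}$. For $d$ above an absolute constant $d_0$, it therefore holds $\asymp d^{3/2}r'^{1/2}$ lattice points. It follows that, for $|u|=\nu-d$,

$$h(u)\le C\big((d+1)/r\big)^{3/2},\qquad h(u)\ge c(d/r)^{3/2}\ \text{ if } d\ge d_0 .$$

The second assertion follows by counting points in an annulus.

The sum $w_{ab}(q)$ runs over a lens with $\asymp N\delta^{3/2}$ points, on which $h(u)$ and $h(u-q)$ are at most $C\delta^{3/2}$. Shrinking both radii by $r\delta/2$ leaves $\asymp N\delta^{3/2}$ points, on which both values are at least $c\delta^{3/2}$. ∎

For comparison, suppose that the patterns are known. Then (1) is a linear regression, with mean normal form

$$\mathbb E\|H(fI)\|^2=\sum_q\big(Nh(q)^2+\omega w_{21}(q)\big)|f[q]|^2 .$$

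At margin $\delta$, least squares has asymptotic variance $\sigma^2/(2\omega w_{21}(q))\asymp\sigma^2/(N\delta^6)$. Here and below, the asymptotic variance is that of the normal limit of $\sqrt M(\hat\theta_q-\theta_q)$, as $M\to\infty$ with $N$ fixed.

## 3 Asymptotic analysis

**Theorem 1.** *Let $1/2<\rho<2$ and $w_{22}(q)>0$. The estimator $\theta_q(\hat\rho)$ given by (4) is consistent and asymptotically normal, with asymptotic variance at most $C_\varepsilon/w_{22}(q)$. At margin $\delta$, this is at most $C_\varepsilon/(N\delta^{15/2})$.*

The whole object is unknown in this statement, and the noise level is arbitrary. We first show that the two cumulants determine the object stably. We then bound their sampling fluctuations.

**Lemma 2.** *For every real matrix $A$ and every $\rho\in\mathcal O$,*

$$\|(A\otimes\mathrm{Id}\otimes\mathrm{Id})\mathcal B\|\le C\|AH\|,\qquad \|(A\otimes K\otimes K)\mathcal B\|\ge c\|AH\|.$$

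*Proof.* It suffices to treat one row $f$ of $A$. Put $\beta=\sum_xf(x)\mathcal B(x,\cdot,\cdot)$. We must show that $\|\beta\|\le C\|Hf\|$ and $\|K\beta K^T\|\ge c\|Hf\|$.

By (3), the joint cumulant of $\tilde I(u),\tilde I(v),\tilde I(w)$ is $\operatorname{tr}(A_uA_vA_w)+\operatorname{tr}(A_uA_wA_v)$. It vanishes unless $u+v+w=0$. In that case, since $P=-P$, it equals $2N^{3/2}n^{-3}m(u,v)$, where

$$m(u,v)=\#\{k:\ k,\ k+u,\ k+u+v\in P\}.$$

Hence $\|\beta\|^2=4N^3n^{-6}\sum_u|\tilde f(u)|^2\sum_vm(u,v)^2$. We have $m(u,v)\le nh(u)$ and $\sum_vm(u,v)=n^2h(u)$. With Cauchy–Schwarz, these give

$$n^4h(u)^2/N\le\sum_vm(u,v)^2\le n^3h(u)^2 .$$

Thus $\|\beta\|\asymp\|Hf\|$.

Let $\Pi_\tau$ be the projector on the frequencies where $h>\tau$. Since $m(u,v)>0$ requires $h(v)>0$ and $h(u+v)>0$, Lemma 1 and the bound $m(u,v)\le nh(u)$ yield

$$\|\beta-\Pi_\tau\beta\Pi_\tau\|^2\le C(\tau^{2/3}+1/r)\|\beta\|^2 .$$

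As $r$ is large, an absolute choice of $\tau$ makes the right side at most $\|\beta\|^2/32^2$. Since $1/2\le\rho\le2$,

$$\langle R\beta R,\Pi_\tau\beta\Pi_\tau\rangle\ge\tfrac14\|\beta\|^2-\tfrac4{32}\|\beta\|^2=\tfrac18\|\beta\|^2 .$$

The left side is at most $\tau^{-2}\|HR\beta RH\|\,\|\beta\|$. Therefore $\|K\beta K^T\|\ge\tau^2\|\beta\|/8$. ∎

**Lemma 3.** *For all $\rho_1,\rho_2\in\mathcal O$,*

$$\|\Gamma(\rho_1)-\Gamma(\rho_2)\|^2+\|B(\rho_1)-B(\rho_2)\|^2\ge c\sum_qw_{22}(q)\,|\rho_1[q]-\rho_2[q]|^2 .$$

*Proof.* Let $\Delta$ denote differences between the two objects. Put $X=H(\Delta R)H$ and $\bar R=(R_1+R_2)/2$. The matrix $X$ is symmetric, and by (5) the sum on the right is $\|X\|^2$.

We begin with a positivity argument in the spirit of [3, 4]. We have $\Delta\Gamma=\omega(X\bar RH+H\bar RX)$, so

$$\langle\Delta\Gamma,\bar RX\bar R\rangle=2\omega\|\bar R^{1/2}X\bar RH^{1/2}\|^2 .$$

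Consequently,

$$\|X\bar RH^{1/2}\|^2\le C\|\Delta\Gamma\|\,\|X\|. \tag{6}$$

The third cumulant controls the frequencies where $h$ is small. Let $\tau>0$ be arbitrary and $Q=\mathrm{Id}-\Pi_\tau$. Apply $Q$ to the first index of

$$\Delta B=(\Delta K\otimes K_1\otimes K_1+K_2\otimes\Delta K\otimes K_1+K_2\otimes K_2\otimes\Delta K)\,\mathcal B .$$

By Lemma 2, the first term then has norm at least $c\|QX\|$. The other two have norm at most $C\tau\|X\|$, because $\|QK_2\|_{\rm op}\le2\tau$. Hence

$$\|QX\|\le C\|\Delta B\|+C\tau\|X\|. \tag{7}$$

Finally,

$$\tfrac12\|X\|^2\le\langle X\bar R,XQ\rangle+\langle X\bar R,X\Pi_\tau\rangle\le\|X\|\big(2\|QX\|+\tau^{-1/2}\|X\bar RH^{1/2}\|\big).$$

Insert (6) and (7), and take $\tau$ to be a small absolute constant. We obtain $\|X\|\le C\|\Delta B\|+C(\|\Delta\Gamma\|\|X\|)^{1/2}$, which proves the lemma. ∎

For a random vector with centred version $\xi$ and cumulants $\kappa_2,\kappa_3$, define the Wick powers

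$$W_0=1,\quad W_1=\xi,\quad W_2=\xi^{\otimes2}-\kappa_2,\quad W_3=\xi^{\otimes3}-3\operatorname{Sym}(\kappa_2\otimes\xi)-\kappa_3 .$$

**Lemma 4.** *For $\rho\in\mathcal O$ and every symmetric tensor $A$ of order $j\le3$, an image $y$ satisfies $\mathbb E\langle A,W_j(y)\rangle^2\le C_\varepsilon\|A\|^2$.*

*Proof.* Consider first the centred polynomial $\varphi(I)=\langle A,W_j(I)\rangle$, with $j\ge1$. The Gaussian Poincaré inequality in $g$ and (2) give

$$\mathbb E\varphi^2\le C\sum_x\mathbb E\big[I(x)(\partial_x\varphi)^2\big]\le C\sum_x\mathbb E(\partial_x\varphi)^2 .$$

The last step uses Cauchy–Schwarz and hypercontractivity [9]: the $L^4$ norm of a Gaussian polynomial of degree at most four is at most nine times its $L^2$ norm. Since $\partial_x\varphi=j\langle A(x,\cdot),W_{j-1}(I)\rangle$, induction proves the bound for $I$. It passes to $KI$ because $\|K\|_{\rm op}\le2$.

Each entry of $W_j(\varepsilon)$ is a product, over distinct pixels, of factors $\varepsilon_x$, $\varepsilon_x^2-\sigma^2$ or $\varepsilon_x^3-3\sigma^2\varepsilon_x$. Entries with different sets of pixels are orthogonal, and each set corresponds to at most six entries. This proves the bound for $\varepsilon$.

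The bound for $y$ follows from independence and the identity $W_j(y)=\sum_i\binom ji\operatorname{Sym}\big(W_i(KI)\otimes W_{j-i}(\varepsilon)\big)$. ∎

*Proof of Theorem 1.* Let $\vartheta$ collect independent real coordinates of the coefficients $\rho[q]$ with $w_{22}(q)>0$. The pair $\kappa=(\Gamma,B)$ is a polynomial function of $\vartheta$. The true $\vartheta$ is interior to the image of $\mathcal O$.

By the central limit theorem and the delta method, $\sqrt M(\hat\kappa-\kappa)$ has a centred normal limit. Its covariance $\Sigma$ is that of $(W_2(y),W_3(y))$, so $\Sigma\preceq C_\varepsilon\mathrm{Id}$ by Lemma 4.

Minimality in (4) gives $\|\kappa(\hat\vartheta)-\kappa\|\le2\|\hat\kappa-\kappa\|$. Lemma 3 then gives $\hat\vartheta-\vartheta=O_P(M^{-1/2})$. It also shows that the Jacobian $D$ of $\kappa$ satisfies

$$\|Df\|^2\ge c\sum_qw_{22}(q)|f[q]|^2. \tag{8}$$

The first-order conditions yield $\hat\vartheta-\vartheta=(D^TD)^{-1}D^T(\hat\kappa-\kappa)+o_P(M^{-1/2})$. The limit covariance is therefore at most $C_\varepsilon(D^TD)^{-1}$. Now (8) and Lemma 1 complete the proof. ∎

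## 4 Covariance based and patch based estimators

**Definition 2.** *A second-order estimator at the uniform object $\rho\equiv1$ is a statistic $\Phi(\hat\mu,\hat\Gamma)$, where $\Phi$ is differentiable at the moments of that object and $\Phi(H\rho,\Gamma(\rho))=\theta_q(\rho)$ for all nearby $\rho$. It has patch size $L$ if it uses a fixed set of at most $LN$ entries of $\hat\Gamma$.*

The definition allows any weighting and, without the patch restriction, any linear prefiltering of the images.

**Theorem 2.** *Let $q$ have margin $\delta$. At $\rho\equiv1$, the asymptotic variance $V$ of every second-order estimator satisfies*

$$V\ge\frac{c_\varepsilon}{N\delta^{21/2}},\qquad\text{and}\qquad V\ge\frac{c_\varepsilon}{LN\delta^{12}}\ \text{ if it has patch size } L .$$

*Up to constants depending on the noise law, the first bound is attained, and so is the second for $L=1$.*

*Proof.* Let $b$ and the symmetric matrix $A$ be the gradients of $\Phi$ in its two arguments. With $\xi=H(I-1)$, the delta method gives

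$$V=\operatorname{Var}\big(b^T(\xi+\varepsilon)+(\xi+\varepsilon)^TA(\xi+\varepsilon)\big).$$

Every term other than $\varepsilon^TA\varepsilon$ is either independent of $\varepsilon$ or odd in $\varepsilon$, and is thus uncorrelated with $\varepsilon^TA\varepsilon$. Hence

$$V\ge2\sigma^4\sum_{x\ne x'}A_{xx'}^2+\sum_x\operatorname{Var}(\varepsilon_x^2)A_{xx}^2\ge c_\varepsilon\|A\|^2 .$$

Differentiate the identity in Definition 2 along $\rho_t=1+t\operatorname{Re}\chi_q$. The mean does not move, because $|q|>\nu$. We get

$$\langle A,\dot\Gamma\rangle=\tfrac12,\qquad\dot\Gamma=\omega(XH+HX),\qquad X=H\operatorname{diag}(\operatorname{Re}\chi_q)H .$$

The Fourier entries of $XH$ and $HX$ are nonnegative, so (5) gives $\|\dot\Gamma\|^2\asymp w_{42}(q)\asymp N\delta^{21/2}$. Cauchy–Schwarz proves the first bound.

Summing the Fourier entries gives $|\dot\Gamma(x,x')|\le2\omega w_{21}(q)/N\le C\delta^6$. If $A$ has $O(LN)$ nonzero entries, then $1/2\le C\|A\|\sqrt{LN}\,\delta^6$. This proves the second bound.

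For attainment, fit $\Gamma$, or only its diagonal, by least squares near $\rho\equiv1$. In both cases the Jacobian maps the real Fourier modes with $w_{22}>0$ to nonzero orthogonal vectors. At $q$, their squared norms are of order $w_{42}(q)$ and $w_{21}(q)^2/N$ respectively, since $\operatorname{diag}\dot\Gamma=2\omega N^{-1}w_{21}(q)\operatorname{Re}\chi_q$. Lemma 4 then gives the matching variances, as in Theorem 1. ∎

Both estimators of [1], minimized over $\mathcal O$, satisfy Definition 2. Their Kullback–Leibler contrasts are smooth, and their Hessians in $\vartheta$ are positive definite because the Jacobian of $\operatorname{diag}\Gamma$ is injective. At exact moments the minimizing $\vartheta$ is unique. This follows from the identity of [4], which in the notation of Lemma 3 reads

$$\langle\Delta\Gamma,\Delta R\rangle=2\omega\|\bar R^{1/2}H(\Delta R)H^{1/2}\|^2 .$$

The implicit function theorem then supplies $\Phi$. At the uniform object, estimator (4) thus improves on the full estimator of [1] by a factor at least $c_\varepsilon\delta^{-3}$. It improves on the version with patches of $L$ pixels by at least $c_\varepsilon\delta^{-9/2}/L$.

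## 5 Lower bound for arbitrary estimators

One might expect each further cumulant to lower the exponent again. We show that this does not happen at low signal-to-noise ratio.

**Theorem 3.** *There are absolute constants $\sigma_0,c_1>0$ with the following property. Let $q$ have margin $\delta$, let $\sigma\ge\sigma_0$, and assume that either*

- *the noise is logistic, or*
- *the noise is Gaussian and $\delta\ge e^{-c_1\sigma^2}$.*

*Suppose that $\rho_t=\rho+t\operatorname{Re}\chi_q$ belongs to $\mathcal O$ for $|t|\le t_0$. Then, for every $M$ and every estimator $\hat\theta$,*

$$\sup_{|t|\le t_0}\mathbb E_{\rho_t}\big(\hat\theta-\theta_q(\rho_t)\big)^2\ge\frac{c}{M\sigma^{-4}N\delta^{15/2}+t_0^{-2}} .$$

The interval may be arbitrarily short, and the estimator may know every other coefficient of the object. The proof rests on a bound for the part of the speckle that one image reveals.

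**Lemma 5.** *Let $\rho\in\mathcal O$, $y'=KI+\varepsilon'$, $u\neq0$, and $S(u)=\mathbb E\,\big|\mathbb E[\tilde I(u)\mid y']\big|^2$. The entries of $\varepsilon'$ are independent of each other and of $I$.*

*(a) If they have density $p(t)=(a/\pi)\operatorname{sech}(at)$, with $a$ below an absolute constant, then $S(u)\le Ca^2h(u)^2$.*

*(b) If they are centred Gaussian with variance $\sigma^2/2$ and $\sigma\ge\sigma_0$, then $S(u)\le C\sigma^{-2}h(u)^2+Ce^{-c\sigma^2}h(u)$.*

Both parts use the same Gaussian integral. Put $T(f)=\sum_xf(x)e_xe_x^*$, so that $f\cdot I=g^*T(f)g$, where the dot denotes the bilinear product. For purely imaginary $f$ and any matrix $A$,

$$\mathbb E\big[g^*Ag\;e^{f\cdot I}\big]=\operatorname{tr}\big(A(\mathrm{Id}-T(f))^{-1}\big)\,\mathbb E\,e^{f\cdot I}. \tag{9}$$

We use (9) to replace $\tilde I(u)$ by a much smaller random variable with the same conditional mean. Exact $L^2$ computations for hyperbolic secant noise were used by Kunisky [10] in a testing problem. Step 3 below borrows from stochastic homogenization [11] the idea of closing a moment bound through a variance inequality.

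*Proof of (a).* **Step 1: an isometry.** The Laplace transform of $p$ is $\sec(\pi z/2a)$. Let $F$ be holomorphic, with at most polynomial growth, on the tube $\{z\in\mathbb C^N:|\operatorname{Re}z_x|<a\text{ for all }x\}$. Put

$$\Psi(z)=F(z)\prod_x\sec\frac{\pi z_x}{2a},$$

and let $\psi$ be the inverse Fourier transform of $\xi\mapsto\Psi(i\xi)$. The function $\Psi$ decays exponentially in the imaginary directions. Shifting contours shows that $\psi(t)e^{s\cdot t}$ has Fourier transform $\Psi(s+i\xi)$ for every $s\in(-a,a)^N$. Therefore $\varphi_F=\psi/p^{\otimes N}$ satisfies

$$\mathbb E\big[\varphi_F(\varepsilon')e^{z\cdot\varepsilon'}\big]=F(z)\,\mathbb E\,e^{z\cdot\varepsilon'}. \tag{10}$$

In $\mathbb E|\varphi_F|^2=\int|\psi|^2/p^{\otimes N}$, expand each factor $1/p(t_x)=\frac{\pi}{2a}(e^{at_x}+e^{-at_x})$. Apply Plancherel's formula to each of the $2^N$ terms. Since $|\sec(\pm\pi/4+iv)|^2=2\operatorname{sech}(2v)$, we find

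$$\mathbb E|\varphi_F(\varepsilon')|^2=\mathbb E|F(Z)|^2,\qquad Z_x=\tfrac a2\eta_x+i\xi_x. \tag{11}$$

Here the $\eta_x$ are uniform signs, the $\xi_x$ have density $a^{-1}\operatorname{sech}(\pi\xi/a)$ and variance $a^2/4$, and all are independent. The linear isometry $F\mapsto\varphi_F$ sends $1$ to $1$. Hence

$$\mathbb EF(Z)=\mathbb E\varphi_F(\varepsilon')=F(0). \tag{12}$$

**Step 2: a variance inequality.** We claim that every bounded holomorphic $F$ on the tube satisfies

$$\mathbb E|F(Z)|^2\le|F(0)|^2+Ca^2\,\mathbb E\|\nabla F(Z)\|^2. \tag{13}$$

By (12), this is a bound on $\operatorname{Var}F(Z)$. By tensorization of the variance, it suffices to treat one variable. Put $m_\eta=\mathbb E[F(Z)\mid\eta]$.

The density of $\xi$ is comparable to a two-sided exponential density of scale $a/\pi$. It therefore satisfies a Poincaré inequality [9], which gives $\mathbb E|F(Z)-m_\eta|^2\le Ca^2\mathbb E|F'(Z)|^2$. Next, (12) applied to $zF(z)$ gives

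$$\tfrac a2\,\mathbb E[\eta\,m_\eta]=-i\,\mathbb E\big[\xi\,(F(Z)-m_\eta)\big].$$

By Cauchy–Schwarz, $\operatorname{Var}m_\eta=|\mathbb E[\eta\,m_\eta]|^2\le\mathbb E|F(Z)-m_\eta|^2$. Adding the two parts of the variance proves (13).

**Step 3: resolvent entries.** Let $G(z)=(\mathrm{Id}-T(K^Tz))^{-1}$. On the tube, the entries of $\operatorname{Re}K^Tz$ have modulus at most $2a$. By (2), the Hermitian part of $T(K^Tz)$ has operator norm at most $2a\omega\le1/2$. Thus $G$ is holomorphic and $\|G\|_{\rm op}\le2$.

We have $\partial G/\partial z_x=\sum_{x'}K_{xx'}Ge_{x'}e_{x'}^*G$. For all vectors $v,w$, it follows that

$$\|\nabla(v^*Gw)\|^2\le4\sum_{x'}|v^*Ge_{x'}|^2\,|e_{x'}^*Gw|^2. \tag{14}$$

Let $(b_k)$ be the standard basis of $\mathbb C^P$. Fix $l$, and put $F_x=e_x^*Gb_l$ and $U=\sum_x\mathbb E|F_x(Z)|^4<\infty$. Apply (13) to $F_x^2$, and use (14) and $|F_x(0)|=n^{-1/2}$:

$$U\le\frac N{n^2}+Ca^2\,\mathbb E\sum_{x,x'}|F_x|^2\,|e_x^*Ge_{x'}|^2\,|F_{x'}|^2 .$$

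By (2), the matrix $(|e_x^*Ge_{x'}|^2)$ has row and column sums at most $4\omega$. The last expectation is therefore at most $4\omega U$. For small $a$, we conclude that $U\le2N/n^2$. The same argument gives $\sum_x\mathbb E|b_k^*Ge_x|^4\le2N/n^2$.

For $k\ne l$, we have $G_{kl}(0)=0$. So (13), (14) and Cauchy–Schwarz yield

$$\mathbb E|G_{kl}(Z)|^2\le Ca^2/N. \tag{15}$$

**Step 4: conclusion.** Take $F(z)=\operatorname{tr}(A_uG(z))$. For imaginary $z$, (9) and (10) give

$$\mathbb E\big[\tilde I(u)e^{z\cdot y'}\big]=F(z)\,\mathbb E\,e^{z\cdot y'}=\mathbb E\big[\varphi_F(\varepsilon')e^{z\cdot y'}\big].$$

By uniqueness of Fourier transforms, $\tilde I(u)$ and $\varphi_F(\varepsilon')$ have the same conditional mean given $y'$. Jensen's inequality and (11) give $S(u)\le\mathbb E|F(Z)|^2$. By (3), $F$ is $\sqrt N/n$ times a sum of $nh(u)$ off-diagonal entries of $G$. The triangle inequality and (15) prove (a). ∎

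*Proof of (b).* Put $s^2=\sigma^2/8$ and $y''=I+s\zeta$, with $\zeta$ standard Gaussian. Since $s^2KK^T\preceq(\sigma^2/2)\mathrm{Id}$, the image $y'$ can be generated as $Ky''$ plus independent Gaussian noise. By Jensen's inequality, it suffices to bound the conditional mean given $y''$.

Write $T=T(z)$. For an integer $J\ge1$, consider the polynomial

$$\Lambda(z,g)=\sum_{j=1}^{J-1}\operatorname{tr}(A_uT^j)+g^*A_uT^Jg .$$

Since $\operatorname{tr}A_u=0$, (9) gives $\mathbb E[\Lambda(z,g)e^{z\cdot I}]=\mathbb E[\tilde I(u)e^{z\cdot I}]$ for imaginary $z$.

Replace each monomial $z^\alpha$ by the Hermite polynomial $s^{-|\alpha|}\mathrm{He}_\alpha(\zeta)$. This classical substitution satisfies (10) with $s\zeta$ in place of $\varepsilon'$. It satisfies (11) with independent circular Gaussians $Z_x$ of variance $s^{-2}$. As in Step 4, we get $S(u)\le\mathbb E|\Lambda(Z,g)|^2$. Using $\mathbb E|g^*Ag|^2=|\operatorname{tr}A|^2+\|A\|^2$, we deduce

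$$S(u)^{1/2}\le\sum_{j=1}^J\big(\mathbb E|\operatorname{tr}(A_uT(Z)^j)|^2\big)^{1/2}+\big(\mathbb E\|A_uT(Z)^J\|^2\big)^{1/2}.$$

The entry $T(Z)_{kl}$ depends only on $k-l$. Distinct differences give independent circular Gaussians of variance $\gamma/n$, where $\gamma=\omega/s^2$. An entry of $T(Z)^j$ is a sum over $n^{j-1}$ paths. In Wick's formula for its second moment, one path and a permutation of its increments determine the other path. Hence $\mathbb E|(T(Z)^j)_{kl}|^2\le j!\gamma^j/n$. By (3),

$$S(u)^{1/2}\le h(u)\sum_{j=1}^J(\omega\,j!\gamma^j)^{1/2}+\big(\omega\,h(u)\,J!\gamma^J\big)^{1/2}.$$

Choose $J=\lfloor1/(2\gamma)\rfloor\asymp\sigma^2$. Then $j!\gamma^j\le2^{1-j}\gamma$ for $1\le j\le J$, which proves (b). ∎

*Proof of Theorem 3.* We split the noise into independent parts, $\varepsilon=\varepsilon'+\varepsilon''$. Gaussian noise splits into two halves of equal variance. Logistic noise of scale $\lambda=\sqrt3\,\sigma/\pi$ has characteristic function

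$$\frac{\pi\lambda\xi}{\sinh(\pi\lambda\xi)}=\operatorname{sech}(\pi\lambda\xi/2)\,\frac{\pi\lambda\xi/2}{\sinh(\pi\lambda\xi/2)} .$$

It thus splits into a hyperbolic secant part $\varepsilon'$, with $a=1/\lambda$, and a logistic part $\varepsilon''$ of scale $\lambda/2$. In both cases, let $\ell$ be minus the gradient of the log-density of $\varepsilon''$. The entries of $\ell(\varepsilon'')$ are independent and centred, with variance at most $C\sigma^{-2}$.

Put $y'=K_tI+\varepsilon'$ and $\dot K=H\operatorname{diag}(\operatorname{Re}\chi_q)$. The density of $\varepsilon''$ has a bounded gradient, so the density of $y=y'+\varepsilon''$ can be differentiated under the expectation. The score in $t$ is

$$\mathbb E\big[\dot KI\cdot\ell(\varepsilon'')\mid y\big].$$

Conditioning on $(y',\varepsilon'')$ instead of $y$ can only increase its second moment. The Fisher information of one image therefore satisfies

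$$\mathcal J(t)\le\frac C{\sigma^2}\,\mathbb E\big\|\dot K\,\mathbb E[I\mid y']\big\|^2\le\frac C{\sigma^2}\sum_uh(u)^2\big(S(u-q)+S(u+q)\big).$$

Only nonzero frequencies $u\pm q$ occur, because $|q|>\nu$.

For logistic noise, Lemma 5 gives $\mathcal J(t)\le C\sigma^{-4}w_{22}(q)$. For Gaussian noise there is an extra term $Ce^{-c\sigma^2}w_{21}(q)$. Since $w_{21}/w_{22}\asymp\delta^{-3/2}$, this term is absorbed when $\delta\ge e^{-c_1\sigma^2}$ and $c_1$ is small. In both cases,

$$\mathcal J(t)\le C\sigma^{-4}N\delta^{15/2}.$$

The van Trees inequality [12], with a squared-cosine prior on $[-t_0,t_0]$, states that every estimator of $t$ has maximal mean squared error at least $(M\sup_t\mathcal J(t)+\pi^2/t_0^2)^{-1}$. Since $\theta_q(\rho_t)=\theta_q(\rho)+t/2$, the theorem follows. ∎

## 6 Conclusion and perspectives

Second-order statistics identify the doubled frequency band, but they can use its outer part very inefficiently. At the uniform object, passing from fixed patches to the full covariance lowers the variance exponent from $12$ to $21/2$, and the third cumulant lowers it to $15/2$. Under the noise conditions of Theorem 3, no further improvement of the exponent is possible, at any object with values in $(1/2,2)$. Ignorance of the patterns then multiplies the asymptotic variance by a factor of order $\delta^{-3/2}$.

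Several questions remain. Theorem 3 does not cover high signal-to-noise ratio, Gaussian noise with $\delta<e^{-c_1\sigma^2}$, or shot noise. Theorem 2 concerns the uniform object, and the covariance may perform better on textured ones. Theorem 1 does not say how many images are needed for the normal limit to become accurate. Finally, the contrast (4) involves a tensor with $N^3$ entries, so a cheaper contrast with the same exponent would be of practical value.

## References

[1] P. Liu, J. Idier, S. Bourguignon, M. Allain, S. Labouesse, and A. Sentenac, "Minimum contrast estimation for super-resolution fluorescence microscopy using speckle patterns", *Colloque GRETSI*, 2017.

[2] E. Mudry *et al.*, "Structured illumination microscopy using unknown speckle patterns", *Nature Photonics*, vol. 6, pp. 312–315, 2012.

[3] J. Idier, S. Labouesse, M. Allain, P. Liu, S. Bourguignon, and A. Sentenac, "On the superresolution capacity of imagers using unknown speckle illuminations", *IEEE Trans. Comput. Imaging*, vol. 4, p. 87, 2018.

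[4] S. Labouesse, J. Idier, M. Allain, G. Giroussens, T. Mangeat, and A. Sentenac, "Super-resolution capacity of variance-based stochastic fluorescence microscopy", arXiv:2311.13897, 2023.

[5] T. Dertinger, R. Colyer, G. Iyer, S. Weiss, and J. Enderlein, "Fast, background-free, 3D super-resolution optical fluctuation imaging (SOFI)", *Proc. Natl. Acad. Sci. USA*, vol. 106, p. 22287, 2009.

[6] F. Li, C. Altuzarra, T. Li, M. O. Scully, and G. S. Agarwal, "Beyond sub-Rayleigh imaging via high order correlation of speckle illumination", arXiv:1904.01695, 2019.

[7] A. W. Lohmann, G. Weigelt, and B. Wirnitzer, "Speckle masking in astronomy: triple correlation theory and applications", *Appl. Opt.*, vol. 22, pp. 4028–4037, 1983.

[8] S. Kurdzialek and R. Demkowicz-Dobrzanski, "Super-resolution optical fluctuation imaging – fundamental estimation theory perspective", arXiv:2009.01850, 2020.

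[9] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[10] D. Kunisky, "Hypothesis testing with low-degree polynomials in the Morris class of exponential families", arXiv:2011.03693, 2020.

[11] A. Gloria and F. Otto, "An optimal variance estimate in stochastic homogenization of discrete elliptic equations", *Ann. Probab.*, vol. 39, pp. 779–856, 2011.

[12] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound", *Bernoulli*, vol. 1, pp. 59–79, 1995.
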